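# Balancing Global and In-Context Knowledge Through a Softmax Layer: An Information Bottleneck and Sharp Width Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head must raise the probability of tokens seen in the prompt without disturbing the distribution learned in pretraining. Associative memory analyses obtain both at no cost, because they treat embeddings as orthogonal. We study the cost at finite width $d$. Our lower bounds hold for every model that ends in an affine map and a single softmax, regardless of depth, precision or training.

First, let the next token follow an arbitrary context-dependent law with probability $\rho<1$, and the marginal of that law otherwise. We prove that the gain from reading the prompt is at most the information bottleneck function at rate $(d+1)(\log\frac1{1-\rho}-\rho)$. Second, lifting $k$ independent in-context tokens by $A$ nats while distorting global knowledge by $B$ nats requires $d+1\ge kA/(2\log(1+B/A))$. On suitable uniform vocabularies this is tight up to constants for all $k,A,B$. Third, suppose the in-context tokens are drawn from a global distribution with entropy $H\to\infty$ and surprisals $O(H)$, and that the width and inverse mixture weights are $e^{o(H)}$. If global knowledge has weight $\lambda_0$, each in-context token has weight at least $\lambda_0H/d$, and $kH=o(d)$, then the least excess cross-entropy is $(1+o(1))\lambda_0kH^2/(2d)$. For one in-context token and bigram rows that are uniform on word classes, a two-layer associative memory transformer attains this optimum, including its constant.

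## 1 Introduction

Transformers predict from two sources. **Global knowledge** is stored in the weights during pretraining. **In-context knowledge** is read from the prompt, in the simplest case by an induction head, which finds earlier occurrences of the current token and promotes the tokens that followed them [18]. Bietti et al. [2] described this circuit as a set of associative memories. Wang and Sato [20] then asked how the two sources are coordinated. For their associative memory transformer with saturated attention, the logit of token $v$ after token $q$ is

$$\log\pi_b(v\mid q)+\tau_3\cdot(\text{fraction of the earlier followers of }q\text{ that equal }v),\tag{1}$$

where $\pi_b$ is the pretrained bigram table and the prompt does not start with $q$.

In Eq. (1), promoting one token leaves all other logits unchanged. This requires orthogonal embeddings, and hence a width comparable to the vocabulary size. At smaller widths the in-context term leaks into the other logits. It is natural to ask whether a deeper model, or one with better embeddings, could avoid the leak. Neither source needs much width on its own: an output bias stores a global distribution, and width $2k$ fits any distribution on $k$ tokens to any accuracy.

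We show that the leak is unavoidable, and we compute its size. Our contributions are as follows.

- For every data distribution, a softmax layer of width $d$ that must retain some global knowledge is limited by an information bottleneck of $O(d)$ nats, even with infinite precision (Theorem 1).
- For independent in-context tokens, we determine up to constants the whole trade-off between width, use of the context and damage to global knowledge. The constant is exact in the limit of small relative damage and large width (Theorem 2).
- When the in-context tokens are drawn from a global distribution of large entropy and the width is subexponential in that entropy, we determine the optimal excess loss. We obtain the exact constant when the width suffices to resolve every token. We obtain the order for arbitrary, not exponentially small, weights when global knowledge has constant weight (Theorem 3).
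- With one in-context token and class-uniform bigram rows, the circuit behind Eq. (1) is asymptotically optimal among all softmax models of the same width (Proposition 1).

The main tool is a coupling inequality for arbitrary finitely supported random vectors (Lemma 1).

## 2 Related work

| Paper | Target distribution | Result |
|---|---|---|
| Yang et al. [22] | arbitrary | rank obstruction to an exact fit |
| Basri and Jacobs [1] | most likely tokens only | number of probabilities that can be set |
| Zucchet et al. [23] | uniform on $k$ tokens | width $2k$ is necessary and sufficient |
| Liu et al. [15] | superposed features | $1/d$ loss, from a toy model and experiments |
| Wang and Sato [20] | global and in-context | logits under orthogonality |
| This paper | global and in-context | matching bounds on cross-entropy at width $d$ |

**Associative memory and induction head.** Cabannes et al. [4] prove scaling laws for the recall error of associative memories. Induction heads on Markov data are analyzed in [7, 8, 17], with models in which every token has its own coordinate. The interference studied here is absent in that setting.

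**Softmax bottleneck.** The rank limitation of the output layer was identified in [22], and its effect on cross-entropy was considered in [12]. Recent results show that small widths suffice to fit the most likely tokens [1, 13, 23]. They do not require the rest of the distribution to be preserved. Liu et al. [15] explain an empirical $1/d$ law by overlaps between embeddings, using an expansion of the cross-entropy for small overlaps. Our bounds make no assumption on the embeddings or on the size of the logits. Pointer heads [5, 16] lie outside our model class, and our results quantify an advantage that they can have.

**Rank inequalities and stochastic localization.** The Welch bound [21] and its extension by Latała and Nayar [14] control absolute moments of low-rank matrices. They do not directly control cross-entropy, which penalizes large negative errors only linearly. We use Eldan's stochastic localization [10], in a discrete form of the linear tilts of Chen and Eldan [6]. The process and its variance estimate come from that literature, as does the idea of bounding the information that it reveals [9, 11]. That information is of first order in the running time. The step that is new, to our knowledge, is a second-order bound on the information shared by two samples from the localized measure.

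## 3 Preliminaries

Logarithms are natural. The vocabulary $\mathcal V$ and the set of prompts are finite. For a measure $\pi$ and a function $f$, we write $\pi f=\sum_y\pi(y)f(y)$. We also set

$$\phi(u)=e^u-1-u,\qquad \kappa(\rho)=\log\frac1{1-\rho}-\rho\le\frac{\rho^2}{2(1-\rho)}.$$

### 3.1 Model architecture

**Definition 1 (width-$d$ model).** A width-$d$ model predicts
$$\hat p(\cdot\mid c)=\operatorname{softmax}\big(b+W_U\,x(c)\big),$$
where $b\in\mathbb R^{\mathcal V}$, $W_U\in\mathbb R^{\mathcal V\times d}$, and $x(c)\in\mathbb R^d$ is an arbitrary function of the prompt $c$.

This covers transformers with any number of layers and heads, any positional encoding and any normalization layers. One example is the two-layer transformer with relative positional encoding of [20]. With identity query matrices, it computes

$$\begin{aligned}
x^{(1)}_t&=w_E(z_t)+\Phi_1\sum_{s\le t}\operatorname{softmax}_s\!\big(\langle W_K^1(w_E(z_s)+r_{s-t}),w_E(z_t)\rangle\big)\,w_E(z_s),\\
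x^{(2)}_t&=x^{(1)}_t+W_O^2W_V^2\sum_{s\le t}\operatorname{softmax}_s\!\big(\langle W_K^2x^{(1)}_s,x^{(1)}_t\rangle\big)\,x^{(1)}_s,\\
x(z_{1:T})&=x^{(2)}_T+W_2\operatorname{ReLU}(W_1x^{(2)}_T).
\end{aligned}$$

### 3.2 Lift and distortion

Fix the current token $q$. Let $C$ be a random prompt, and let $Y$ be the token that the context suggests, for example a randomly chosen earlier follower of $q$. Their joint law is arbitrary. Global knowledge is the marginal law $\pi$ of $Y$. We assume $\pi>0$, since deleting tokens of probability zero and renormalizing can only improve a model.

**Definition 2.** The *lift* and the *distortion* of a model are
$$\mathsf A=\mathbb E\log\frac{\hat p(Y\mid C)}{\pi(Y)},\qquad \mathsf B=\mathbb E\,\mathrm{KL}\big(\pi\,\|\,\hat p(\cdot\mid C)\big).$$

Suppose the next token is $Y$ with probability $\rho$ and an independent sample of $\pi$ otherwise. Then $\rho\mathsf A-(1-\rho)\mathsf B$ is the cross-entropy that the model saves over always predicting $\pi$. We call it the *in-context gain*.

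The information bottleneck function [19] of $(C,Y)$ is
$$\mathrm{IB}(R)=\sup\{I(U;Y):\ U-C-Y\text{ is a Markov chain},\ I(U;C)\le R\}.$$

### 3.3 Bigram model with in-context transitions

Let $\pi=\pi_b(\cdot\mid q)$, and let the in-context tokens $o=(o_1,\dots,o_k)$ be independent samples of $\pi$. Given positive weights $\lambda_0,\dots,\lambda_k$ with sum one, the next token has law

$$p_o=\lambda_0\pi+\sum_{i=1}^k\lambda_i\delta_{o_i}.\tag{2}$$

Corollary 2 derives this form from random triggers and from Dirichlet transition matrices. The least excess cross-entropy at width $d\ge1$ is
$$\Delta_d=\inf_{b,W_U}\ \mathbb E_o\inf_{x\in\mathbb R^d}\mathrm{KL}\big(p_o\,\|\,\operatorname{softmax}(b+W_Ux)\big).$$
Because the inner infimum is taken separately for each $o$, no other content of the prompt can help a model go below $\Delta_d$.

## 4 Theoretical result

We first bound what any model can take from its context. We then compute the loss incurred in balancing the two sources, and compare the associative memory transformer with the optimum. All proofs are in the appendices.

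### 4.1 The output layer as an information bottleneck

A real vector can encode the whole prompt, so counting bits gives no bound on a width-$d$ model. The following lemma takes the place of that count.

**Lemma 1 (coupling).** Let $\mu$ be a probability measure on a finite set $\Omega$, let $z:\Omega\to\mathbb R^D$, and let $\rho\in(0,1)$. There is a pair $(X,X')$, each with law $\mu$, such that
$$\mathbb E[z(X')\mid X]=\rho\,z(X)+(1-\rho)\,\mu z\qquad\text{and}\qquad I(X;X')\le D\,\kappa(\rho).$$

For small $\rho$ the bound is about $D\rho^2/2$. This is the leading term of the mutual information between two $\rho$-correlated standard Gaussian vectors.

**Theorem 1.** For every joint law of $(C,Y)$, every width-$d$ model and every $\rho\in(0,1)$,
$$\rho\,\mathsf A-(1-\rho)\,\mathsf B\ \le\ \mathrm{IB}\big((d+1)\,\kappa(\rho)\big).$$

The theorem is most restrictive when the useful information is spread over many positions of the prompt, as it is in a long context.

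**Corollary 1.** Suppose the prompt contains $k$ followers of $q$ that are independent given a finite latent topic $Z$, and $Y$ is one of them chosen uniformly. Then the in-context gain of every width-$d$ model is at most
$$I(Z;Y)+\frac{d+1}{k}\,\kappa(\rho).$$

Thus, for fixed $\rho$ and $k\gg d$, copying adds almost nothing to the topic information. For comparison, take independent uniform followers and no topic. An unrestricted predictor then gains at least $\rho\log(|\mathcal V|/k)-\log2$.

**Theorem 2 (trade-off).** Let $k\ge1$ and $A,B>0$. Suppose the prompt contains $k$ independent samples of $\pi$, and $Y$ is one of them chosen uniformly.

1. For every $\pi$, a width-$d$ model with lift at least $A$ and distortion at most $B$ satisfies
$$B\ge\frac{d+1}{k}\,\phi\Big(\frac{kA}{d+1}\Big),\qquad\text{and hence}\qquad d+1\ge\frac{kA}{2\log(1+B/A)}.$$
2. For $\pi$ uniform on a suitable vocabulary, such a model exists with
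$$d\le\min\Big\{\Big\lceil\frac{k(A+B)^2}{2B}\Big\rceil,\ C_0\Big(1+\frac{kA}{\log(1+B/A)}\Big)\Big\},$$
where $C_0$ is an absolute constant.

The ratio of the two bounds on the width tends to one when $B/A\to0$ and $kA^2/B\to\infty$.

Part 1 is not asymptotic. For example, take $\pi$ uniform on $50{,}000$ tokens, $k=50$ and $A=5$. An unrestricted predictor can keep the distortion below $0.17$ nats. Every model of width $768$ has distortion above $0.9$ nats.

### 4.2 Global knowledge versus in-context knowledge

We now turn to the target in Eq. (2). Asymptotic statements refer to sequences of instances satisfying the following assumption.

**Assumption 1.** The entropy $H$ of $\pi$ tends to infinity, and $\max_y\log(1/\pi(y))=O(H)$. Moreover, $\log d=o(H)$ and $\max_{0\le i\le k}\log(1/\lambda_i)=o(H)$.

The condition on $\pi$ holds for the uniform law and for Zipf's law $\pi(y)\propto1/y$.

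**Theorem 3 (width law).** Suppose Assumption 1 holds.

1. If $kH=o(d)$ and $\lambda_i\ge\lambda_0H/d$ for all $i\ge1$, then
$$\Delta_d=(1+o(1))\,\frac{\lambda_0\,k\,H^2}{2d}.$$
2. If $\lambda_0$ is bounded away from zero, then, with no further condition on $k$ or the weights,
$$\Delta_d=\Theta\Big(\sum_{i=1}^k\min\Big\{\lambda_iH,\ \frac{\lambda_0H^2}{d}\Big\}\Big).$$

Each in-context token is therefore either ignored, at cost $\lambda_iH$, or represented, at a cost of order $\lambda_0H^2/d$ that does not depend on its weight. In Part 1, global knowledge enters only through its weight and its Shannon entropy.

Part 2 also gives exponents other than $1/d$. If $\lambda_0\in(0,1)$ is fixed, $\lambda_i\propto i^{-\gamma}$ with fixed $\gamma>1$, and $H\le d\le Hk^\gamma$, then $\Delta_d=\Theta\big(H(H/d)^{1-1/\gamma}\big)$.

**Remark 1.** The loss is caused by combining the two sources. If $\lambda_0=1$, the bias alone is exact. If $\lambda_0=0$, then $\Delta_{2k}=0$ by the classical moment curve construction (compare [23]). Label the tokens by distinct reals and use the features $y,\dots,y^{2k}$. Interpolate $\log p_o$ on its support, subtract $K\prod_i(y-o_i)^2$, and let $K\to\infty$. It follows that a mixture of two softmaxes of width $2k$ fits Eq. (2) to any accuracy.

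**Corollary 2.** Suppose $\pi$ and $d$ satisfy Assumption 1 and $H=o(d)$. Let each prompt have its own transition row $P_q$. Suppose the prompt shows $n$ independent samples of $P_q$ as followers of $q$, and carries no other information about $P_q$. Then the least excess cross-entropy of a width-$d$ model over the Bayes predictor is $(1+o(1))\,\omega H^2/(2d)$ in each of the following cases.

1. *Random triggers.* With fixed probability $\gamma\in(0,1)$, $P_q=\delta_o$ with $o\sim\pi$, and otherwise $P_q=\pi$. Here $n=1$ and $\omega=1-\gamma$.
2. *Dirichlet transitions.* $P_q\sim\mathrm{Dir}(\alpha\pi)$, with $\alpha>0$ and $n\ge1$ fixed. Here $\omega=\frac{\alpha}{\alpha+n}\sum_{j=0}^{n-1}\frac{\alpha}{\alpha+j}$.

### 4.3 Optimality of the associative memory transformer

**Proposition 1.** Suppose the vocabulary is split into $r$ classes of size $N$, and each row $\pi_b(\cdot\mid q)$ is uniform on one class. Consider any distribution on prompts $z_{1:T}$ with $z_1\ne z_T=q$ in which, given $q$, the followers of $q$ are $k$ independent samples of $\pi_b(\cdot\mid q)$. Let the target be Eq. (2), with $\lambda_0\in(0,1)$ fixed and $\lambda_1=\dots=\lambda_k$.

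If $N\to\infty$, $k$ and $d$ are $N^{o(1)}$, and $r+\log N=o(d)$, then a two-layer transformer of Sec. 3.1 with width $d$ has excess loss at most
$$(1+o(1))\,\frac{(k-1+\lambda_0)\log^2N}{2d}.$$

The construction is the circuit of [20]: a previous token head, a matching head, random near-orthogonal output embeddings, and a feed-forward memory for the bigram table. For $k=1$ the bound equals the optimum in Theorem 3, so at the same width neither more layers nor trained embeddings can improve the leading term. For every $k=o(d/\log N)$, the circuit is within a factor $(1+o(1))/\lambda_0$ of the optimum.

## 5 Conclusion

A single softmax layer cannot use in-context knowledge without paying in global knowledge. For arbitrary data, the possible gain is bounded by an information bottleneck whose rate is proportional to the width. For independent in-context tokens we obtained matching bounds. In the setting of Proposition 1 with one token, the loss is $(1+o(1))\lambda_0H^2/(2d)$, and the two-layer associative memory transformer attains it.

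## 6 Limitations

The results concern what models can represent. We do not show that training reaches the optimum, and we report no experiments. Mixtures of softmaxes, pointer heads and nonlinear maps of the logits are not covered by the lower bounds.

Theorem 1 holds for all data, but we do not claim that it is tight for all data. Theorem 3 assumes that the in-context tokens are drawn from $\pi$, and we have not determined the constant in its second part. The exact constant in its first part needs $d=e^{o(H)}$. For uniform $\pi$, Remark 2 gives a lower bound of the same order at polynomial widths.

## A Proof of the coupling lemma

Assume without loss of generality that $\mu>0$. Put $u=\log\frac1{1-\rho}$. Fix $\varepsilon>0$ and a large integer $M$, and let $\gamma=u/M$.

**Step 1: Localization.** Let $\xi_0,\dots,\xi_{M-1}$ be independent and uniform on $\{\pm1\}^D$, and let $\mathcal F_s=\sigma(\xi_0,\dots,\xi_{s-1})$. We define random measures $\mu_s=m_s\mu$, starting from $m_0=1$. Let $a_s$ and $\Sigma_s$ be the mean and covariance of $z$ under $\mu_s$, and set

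$$v_s(x)=(\Sigma_s+\varepsilon I)^{-1/2}(z(x)-a_s),\qquad m_{s+1}(x)=m_s(x)\big(1+\sqrt\gamma\,\langle v_s(x),\xi_s\rangle\big).$$

We have $|v_s|\le\operatorname{diam}z(\Omega)/\sqrt\varepsilon$. Hence, for large $M$, every factor lies in $[\frac12,\frac32]$ and $\gamma|v_s|^2\le\frac14$. Under $\mu_s$, the vector $v_s$ has mean zero and covariance at most $I$. So each $\mu_s$ is a probability measure, and $m_s(x)$ is a martingale for each $x$.

Given $\mathcal F_M$, draw $X$ and $X'$ independently from $\mu_M$. Each has law $\mu$, and the law of $X$ given $\mathcal F_s$ is $\mu_s$.

**Step 2: The conditional mean.** The update gives
$$a_{s+1}=a_s+\sqrt\gamma\,\Sigma_s(\Sigma_s+\varepsilon I)^{-1/2}\xi_s.$$
Given $(X,\mathcal F_s)$, the vector $\xi_s$ has density $1+\sqrt\gamma\langle v_s(X),\cdot\rangle$ with respect to the uniform law. Its conditional mean is therefore $\sqrt\gamma\,v_s(X)$, and

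$$\mathbb E[z(X)-a_{s+1}\mid X,\mathcal F_s]=(1-\gamma)(z(X)-a_s)+\gamma\zeta_s,\qquad \zeta_s=\varepsilon(\Sigma_s+\varepsilon I)^{-1}(z(X)-a_s).$$

Moreover, $\mathbb E|\zeta_s|^2=\mathbb E\operatorname{tr}\big(\varepsilon^2\Sigma_s(\Sigma_s+\varepsilon I)^{-2}\big)\le D\varepsilon/4$. We iterate and use $\mathbb E[z(X')\mid X]=\mathbb E[a_M\mid X]$ to obtain

$$\big\|z(X)-\mathbb E[z(X')\mid X]-(1-\gamma)^M(z(X)-\mu z)\big\|_{L^2}\le\tfrac u2\sqrt{D\varepsilon}.\tag{3}$$

**Step 3: Information is bounded by overlap.** The density of $(X,X')$ with respect to $\mu\otimes\mu$ is $J(x,x')=\mathbb E[m_M(x)m_M(x')]$. Let $K_s(x,x')=\langle v_s(x),v_s(x')\rangle$, which is $\mathcal F_s$-measurable. Then
$$\mathbb E[m_{s+1}(x)m_{s+1}(x')\mid\mathcal F_s]=m_s(x)m_s(x')\,(1+\gamma K_s(x,x')).$$
It follows that
$$\mathbb E\Big[m_M(x)m_M(x')\prod_{s<M}(1+\gamma K_s(x,x'))^{-1}\Big]=1.$$

Given $(X,X')=(x,x')$, the sequence $(\xi_s)$ has density $m_M(x)m_M(x')/J(x,x')$. The last identity therefore says that
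$$\mathbb E\Big[\prod_{s<M}(1+\gamma K_s(X,X'))^{-1}\,\Big|\,X,X'\Big]=\frac1{J(X,X')}.$$
Take logarithms, apply Jensen's inequality, and use $\log(1+t)\le t$. This gives

$$I(X;X')=\mathbb E\log J(X,X')\le\gamma\sum_{s<M}\mathbb E\,K_s(X,X').\tag{4}$$

**Step 4: The overlap is small.** By conditional independence, $\mathbb EK_s(X,X')=\mathbb E|\mu_Mv_s|^2$. Let $g$ be one coordinate of $v_s$. For $j\ge s$,
$$\mu_{j+1}g-\mu_jg=\sqrt\gamma\,\langle\operatorname{Cov}_{\mu_j}(g,v_j),\xi_j\rangle.$$
Since $\operatorname{Cov}_{\mu_j}(v_j)\preceq I$, the Cauchy–Schwarz inequality gives $|\operatorname{Cov}_{\mu_j}(g,v_j)|^2\le\operatorname{Var}_{\mu_j}g$. Hence
$$\mathbb E[\operatorname{Var}_{\mu_{j+1}}g\mid\mathcal F_j]=\operatorname{Var}_{\mu_j}g-\gamma|\operatorname{Cov}_{\mu_j}(g,v_j)|^2\ge(1-\gamma)\operatorname{Var}_{\mu_j}g.$$

We have $\mu_sg=0$ and $\operatorname{Var}_{\mu_s}g\le1$, so the law of total variance yields $\mathbb E(\mu_Mg)^2\le1-(1-\gamma)^{M-s}$. Summing over coordinates and substituting into Eq. (4),

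$$I(X;X')\le D\gamma\sum_{j=1}^M\big(1-(1-\gamma)^j\big)\ \xrightarrow{M\to\infty}\ D(u-\rho)=D\kappa(\rho).$$

Finally, the couplings of $\mu$ with itself form a compact set, on which the mutual information and the conditional mean are continuous. Let $M\to\infty$ and then $\varepsilon\to0$ along convergent subsequences. Since $(1-\gamma)^M\to1-\rho$, Eq. (3) gives the required conditional mean. ∎

## B Proofs for the information bottleneck

### B.1 Supporting lemmas

**Lemma 2.** Let $w:\mathcal V\to\mathbb R^D$. For each prompt $c$, let $f_c(y)$ be an affine function of $w(y)$. Then, for every $\rho\in(0,1)$,
$$\mathbb E\big[\rho f_C(Y)+(1-\rho)\,\pi f_C-\log\pi e^{f_C}\big]\le\mathrm{IB}(D\kappa(\rho)).$$

*Proof.* Apply Lemma 1 to the law of $C$ with $z(c)=\mathbb E[w(Y)\mid C=c]$, and call the resulting pair $(U,C)$. Draw $Y$ from its conditional law given $C$, and let $\nu_u$ be the law of $Y$ given $U=u$. Then $\nu_uw=\rho z(u)+(1-\rho)\pi w$. Since $f_u$ is affine in $w$,
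$$\nu_uf_u=\rho\,\mathbb E[f_u(Y)\mid C=u]+(1-\rho)\,\pi f_u.$$
The Gibbs variational inequality gives $\nu_uf_u-\log\pi e^{f_u}\le\mathrm{KL}(\nu_u\|\pi)$. Average over $U$, which has the same law as $C$. The right side becomes $I(U;Y)$, and $I(U;C)\le D\kappa(\rho)$. ∎

**Lemma 3.** Let $o_1,\dots,o_k$ be functions of $C$ that are independent given $Z$. Let $Y=o_J$, where the index $J$ is independent of $(C,Z)$. Then
$$\mathrm{IB}(R)\le I(Z;Y)+R\,\max_i\mathbb P(J=i).$$

*Proof.* Generate $U$ from $C$ with fresh randomness. Then $I(U;Y)\le I(Z;Y)+I(U;Y\mid Z)$, and
$$I(U;Y\mid Z)\le I(U;Y,J\mid Z)=\sum_i\mathbb P(J=i)\,I(U;o_i\mid Z).$$
By conditional independence, $\sum_iI(U;o_i\mid Z)\le I(U;o\mid Z)\le I(U;C\mid Z)$. The last term is at most $I(U;C)$, because $Z-C-U$ is a Markov chain. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Let $w(y)\in\mathbb R^{d+1}$ consist of row $y$ of $W_U$ and the number $b_y-\log\pi(y)$. The function $f_c=\log(\hat p(\cdot\mid c)/\pi)$ is affine in $w$, and $\pi e^{f_c}=1$. Also $\mathbb Ef_C(Y)=\mathsf A$ and $\mathbb E\,\pi f_C=-\mathsf B$. Lemma 2 now gives the theorem, and Lemma 3 gives the corollary. ∎

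### B.3 Proof of Theorem 2

**Part 1.** Let $m=(d+1)/k$ and $\rho=1-e^{-A/m}$. Corollary 1 with constant $Z$ gives
$$\rho A-(1-\rho)B\le m\kappa(\rho)=A-m\rho.$$
Rearranging, $A+B\ge m(e^{A/m}-1)$, which is the first claim. The second follows from $(e^x-1)/x\ge e^{x/2}$ with $x=A/m$.

**Part 2, first bound.** Take $\mathcal V=\{\pm1\}^d$ and $b=0$, and let row $y$ of $W_U$ be $y$ itself. Put $x=a\sum_io_i$ with $a=(A+B)/d$. Then
$$\log\frac{\hat p(y)}{\pi(y)}=\langle x,y\rangle-\sum_j\log\cosh x_j.$$
Hence $\mathsf B=\mathbb E\sum_j\log\cosh x_j\le a^2kd/2$ and $\mathsf A=ad-\mathsf B$. If $d\ge k(A+B)^2/(2B)$, then $\mathsf B\le B$ and $\mathsf A\ge A$.

**Part 2, second bound.** If $B\le128A$, it follows from the first bound and $\log(1+B/A)\le B/A$. Otherwise put
$$Q=\big\lfloor\sqrt{B/(8A)}\big\rfloor\ge4,\qquad n=\Big\lceil\frac{ekA}{\log(Q/2)}\Big\rceil.$$
A token is a list of $\lceil n/k\rceil$ coordinates, each consisting of a bucket in $[k]$ and a value in $[Q]$. Declare $n$ of the (coordinate, bucket) pairs active.

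The model makes the coordinates independent and the buckets uniform. If an active bucket contains exactly one of the $o_i$, with value $u^*$, the model gives the value $u$ in that bucket probability proportional to $e^{-2(u-u^*)^2}$. In every other bucket the value is uniform. This uses the three features $1,u,u^2$ on each active pair, so the width is $3n$, with $b=0$.

The normalizing sum of these weights is less than $2$. A given $o_i$ is alone in a given bucket with probability at least $1/(ek)$. Therefore
$$\mathsf A\ge A_0:=\frac{n\log(Q/2)}{ek}\ge A,\qquad \mathsf B\le\frac{2nQ^2}{k}\le8Q^2A_0\le\frac BA A_0.$$

Now multiply the hidden state by $A/A_0$. The lift is concave and the distortion is convex in this factor, and both vanish at zero. The scaled model thus has lift at least $A$ and distortion at most $B$. Finally, $\log(Q/2)$ is at least a constant multiple of $\log(1+B/A)$, which gives the stated width. ∎

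## C Proofs for global versus in-context knowledge

If $\hat p$ is the normalization of a positive function $\tilde p$, then $\log t\le t-1$ gives

$$\mathrm{KL}(p\|\hat p)\le\sum_yp(y)\,\phi\Big(\log\frac{\tilde p(y)}{p(y)}\Big),\tag{5}$$

with equality when $\tilde p=\hat p$.

### C.1 Lower bound

The in-context tokens themselves carry substantial probability, which would dominate the exponential moment in Lemma 2. We suppress their contribution by multiplying the logits by $\beta<1$ and restricting to rare tokens.

**Lemma 4.** Let $h\ge0$, $\mathcal R=\{y:\pi(y)\le e^{-h}\}$ and $H_h=\sum_{y\in\mathcal R}\pi(y)\log(1/\pi(y))$, so that $H_h\ge H-h$. Let $\beta\in(0,1)$ and $0<t_i\le\lambda_i/\lambda_0$, with $\rho=\sum_it_i<1$. Then
$$\Delta_d\ge\lambda_0\sum_{i=1}^kt_i\Big(H_h-\log\frac1{\lambda_0\lambda_i}-2-\frac{(d+2)\max_jt_j}{2\beta(1-\rho)}\Big)-\frac{k\,e^{-(1-\beta)h}}{\beta}.$$

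*Proof.* Fix a model whose hidden state is a function of $o$. Write $p=p_o$, and put
$$\epsilon=\log\frac{\hat p}{p},\qquad f=\mathbf 1_{\mathcal R}\log\frac{\hat p}{\lambda_0\pi}.$$
By Eq. (5), $\mathrm{KL}(p\|\hat p)=\lambda_0(E_0+E_1)$, where
$$E_0=\pi\phi(\epsilon),\qquad E_1=\sum_i\frac{\lambda_i}{\lambda_0}\phi(\epsilon(o_i)).$$

The function $f$ is linear in $d+2$ fixed features: the columns of $W_U$, the function $b-\log\pi$ and the constant $1$, each multiplied by $\mathbf 1_{\mathcal R}$. Apply Lemmas 2 and 3 to $\beta f$, with $C=o$, $\mathbb P(J=i)=t_i/\rho$ and constant $Z$. Since $\log\pi e^{\beta f}\le\pi\phi(\beta f)+\beta\,\pi f$, we obtain

$$\beta\,\mathbb E\sum_it_if(o_i)\le\beta\rho\,\mathbb E\,\pi f+\mathbb E\,\pi\phi(\beta f)+\frac{(d+2)\,\rho\max_jt_j}{2(1-\rho)}.\tag{6}$$

We bound the three expectations in turn.

(i) We have $p(o_i)\ge\lambda_i$, $\lambda_0\le1$ and $\epsilon\ge-1-\phi(\epsilon)$. Whether or not $o_i\in\mathcal R$, it follows that
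$$f(o_i)\ge\mathbf 1_{\mathcal R}(o_i)\log\frac1{\pi(o_i)}-\log\frac1{\lambda_i}-1-\phi(\epsilon(o_i)).$$
Since $t_i\le\lambda_i/\lambda_0$,
$$\mathbb E\sum_it_if(o_i)\ge\sum_it_i\Big(H_h-\log\frac1{\lambda_i}-1\Big)-\mathbb EE_1.$$

(ii) From $\log t\le t$ we get $\pi f\le\log(1/\lambda_0)+1$.

(iii) Outside $\mathcal R$, $\phi(\beta f)=0$. On $\mathcal R\setminus\{o_1,\dots,o_k\}$ we have $f=\epsilon$, and $\phi(\beta\epsilon)\le\beta\phi(\epsilon)$ by convexity. At each remaining point $f\ge\epsilon$, so $-1-\beta f\le\beta(-1-\epsilon)\le\beta\phi(\epsilon)$. At such a point also
$$\pi(y)e^{\beta f(y)}=\pi(y)^{1-\beta}(\hat p(y)/\lambda_0)^\beta\le e^{-(1-\beta)h}/\lambda_0.$$
Thus $\pi\phi(\beta f)\le\beta E_0+ke^{-(1-\beta)h}/\lambda_0$.

Substitute (i)–(iii) into Eq. (6) and multiply by $\lambda_0/\beta$. ∎

**Remark 2.** Let $\pi$ be uniform on $V$ tokens, let $k$ and the weights be fixed, and let $\log V\ll d\le V^\gamma$ with fixed $\gamma<1$. Take $h=\log V$, any fixed $\beta<1-\gamma$, and $t_i=\beta\log V/(d+2)$. Letting $\beta$ approach $1-\gamma$, Lemma 4 gives $\Delta_d\ge(1-\gamma-o(1))\,\lambda_0k\log^2V/(2d)$.

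### C.2 Upper bound

**Lemma 5.** Suppose Assumption 1 holds, and let $G=\{i\ge1:\lambda_i\ge\lambda_0H/d\}$. If $|G|H=o(d)$, then
$$\Delta_d\le(1+o(1))\Big(\frac{\lambda_0|G|H^2}{2d}+H\sum_{i\in[k]\setminus G}\lambda_i\Big).$$

*Proof.* Take $b=\log\pi$. By convexity, the choice $x=0$ costs at most $\sum_{i\ge1}\lambda_i\log(1/\pi(o_i))$. This settles the case $G=\emptyset$, so assume $G\neq\emptyset$. In particular, $H=o(d)$.

*Embeddings.* Put $s(y)=\log\frac1{\lambda_0\pi(y)}$. Then $\pi s=(1+o(1))H$ and $\max s=O(H)$. Let $D=d-1$, and let $g_y\sim N(0,I_D)$ be independent. Take row $y$ of $W_U$ to be $w(y)=(\sqrt{s(y)}\,g_y,\ s(y))$.

*Hidden state.* Fix $\eta>0$ and $o$. Put
$$\ell(y)=\log\frac{p_o(y)}{\lambda_0\pi(y)}\in[0,s(y)],\qquad S=\{o_i:i\in G\},\qquad v=\frac{1+\eta}{2D}\sum_{y\in S}s(y).$$
Note that $v=o(1)$, uniformly in $o$. Let $\theta$ be the minimum-norm solution of
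$$\langle g_y,\theta\rangle=a_y:=\frac{\ell(y)+v\,s(y)}{\sqrt{s(y)}}\qquad(y\in S).$$

Then $|\theta|^2$ has the law of $|a|^2/\chi^2_{D-|S|+1}$. To see this, rotate the system of equations so that $a$ is a multiple of the first basis vector. The norm of $\theta$ is then $|a|$ divided by the distance from the first Gaussian row to the span of the others.

We have $|a|^2\le(1+v)^2\,2Dv/(1+\eta)$ and $|S|=o(D)$. By the chi-squared tail bound, eventually $|\theta|^2\le2v$ with probability at least $1-e^{-c_\eta d}$, where $c_\eta>0$. On this event use $x=(\theta,-v)$, and otherwise use $x=0$. The second case contributes $O(H)e^{-c_\eta d}=o(\lambda_0H^2/d)$ to the expected loss.

*Loss.* On the good event, let $\tilde p(y)=\lambda_0\pi(y)e^{\langle w(y),x\rangle}$. It equals $p_o$ on $S$. For $y\notin S$, the vector $g_y$ is independent of $\theta$. Conditionally on $\theta$,
$$\mathbb E\langle w(y),x\rangle=-v\,s(y),\qquad \mathbb Ee^{\langle w(y),x\rangle}=e^{s(y)(|\theta|^2/2-v)}\le1.$$
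By Eq. (5), the conditional expected loss is at most
$$\sum_{y\notin S}p_o(y)\big(\ell(y)+v\,s(y)\big)\le\lambda_0v\,\pi s+\sum_{i\in[k]\setminus G}\lambda_i\big(1+(1+v)s(o_i)\big).$$
The last step uses $\lambda_0\pi(y)\ell(y)\le p_o(y)-\lambda_0\pi(y)$ and $\ell\le s$.

Average over $o$, using $\mathbb Ev\le(1+\eta)|G|\,\pi s/(2D)$. Some realization of the embeddings does at least as well as the average. Since $\eta$ is arbitrary, the lemma follows. ∎

### C.3 Proof of Theorem 3

Let $\Psi=\sum_{i\ge1}\min\{\lambda_iH,\lambda_0H^2/d\}$. By Assumption 1, $k=e^{o(H)}$ and $\Psi\ge e^{-o(H)}$. We apply Lemma 4 with $h=\eta H$ and $\beta=1-\eta$, for fixed $\eta\in(0,1)$. Its last term is then $o(\Psi)$.

For Part 1, take $t_i=H/(d+2)$, so that $\rho\to0$. For Part 2, take $t_i=\frac12\min\{\lambda_i,H/(d+2)\}$, so that $\rho\le\frac12$ and $H\sum_it_i\ge\Psi/6$. In both cases the bracket in Lemma 4 is at least
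$$H\Big(1-\eta-\frac1{2(1-\eta)}-o(1)\Big).$$
Letting $\eta\to0$ proves both lower bounds.

The upper bound in Part 1 is Lemma 5 with $G=[k]$. For Part 2, suppose that $\Delta_d/\Psi\to\infty$ along a subsequence. Since $\Delta_d\le H$, we have $|G|H/d\le\Psi/(\lambda_0H)\to0$ along it. Lemma 5 then gives $\Delta_d\le(1+o(1))\Psi$, which is a contradiction. ∎

### C.4 Proof of Corollary 2

With random triggers, the first follower $o$ has law $\pi$ whether or not $q$ is a trigger. The posterior probability of a trigger is therefore $\gamma$, and the Bayes predictor is $(1-\gamma)\pi+\gamma\delta_o$. Theorem 3 applies with $k=1$.

With Dirichlet transitions, the followers can be generated as follows [3]. Draw a Chinese restaurant partition of $[n]$, with block sizes $n_1,\dots,n_k$, and label the blocks by independent samples $o_i$ of $\pi$. The Bayes predictor is Eq. (2) with $\lambda_0=\alpha/(\alpha+n)$ and $\lambda_i=n_i/(\alpha+n)$. Also, $\mathbb Ek=\sum_{j<n}\alpha/(\alpha+j)$.

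Apply Theorem 3 to each of the finitely many partitions and average. For the upper bound, the law of the embeddings in Lemma 5 depends only on $\pi$, $\lambda_0$ and $d$, so one realization serves on average for all partitions. The model need not know the partition, because the best hidden state depends only on the Bayes predictor, which the prompt determines. ∎

### C.5 Proof of Proposition 1

**Construction.** Let $D=d-r-6$, and split $\mathbb R^d$ into six blocks of dimensions $D,2,2,1,1,r$. Let $u_v$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. Let $c_v$ be distinct unit vectors in the plane, and put $\chi=\max_{v\ne v'}\langle c_v,c_{v'}\rangle<1$. Set
$$w_E(v)=(u_v,c_v,0,1,0,0),\qquad w_U(v)=(u_v,0,0,0,0,e_{\mathrm{class}(v)}),\qquad b=0.$$
The positional vector $r_{-1}$ is the unit vector of block 5, and all other positional vectors are zero. The weights are as follows.

- $W_K^1$ copies block 5 to block 4 with factor $\tau_1$, and $\Phi_1$ copies block 2 to block 3.
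- $W_K^2$ copies block 3 to block 2 with factor $\tau_2$, and $W_O^2W_V^2$ is $k\tau$ times the projection onto block 1.
- Hidden unit $v$ of the feed-forward layer reads blocks 2 and 4 and computes $\operatorname{ReLU}\big((\langle c_v,c_q\rangle-\chi)/(1-\chi)\big)=\mathbf 1\{v=q\}$. It writes $-u_v$ to block 1 and $\Gamma e_j$ to block 6, where $j$ is the class that supports $\pi_b(\cdot\mid v)$.

As $\tau_1\to\infty$, block 3 holds $c_{z_{s-1}}$ at each position $s\ge2$, and $c_{z_1}\ne c_q$ at position 1. As $\tau_2\to\infty$, the last position then attends uniformly to the $k$ followers of $q$. As $\Gamma\to\infty$, the prediction concentrates on the correct class, where its logits are
$$\tau\sum_{i=1}^k\langle u_y,u_{o_i}\rangle$$
up to a common constant. There are finitely many prompts, so finite parameters approach the limiting loss arbitrarily closely. It suffices to bound that loss.

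**Loss.** Put $\ell=\log(1+\lambda_1N/\lambda_0)=(1+o(1))\log N$. Let $\tau$ be the smaller root of $\tau=\ell+\tau^2/(2D)$, and put $\sigma=\tau^2/(2D)$. Since $\ell=o(D)$, we have $\tau=(1+o(1))\log N$.

Suppose first that the $o_i$ are distinct. Apply Eq. (5) on the correct class, with
$$\tilde p(y)=\frac{\lambda_0}{N}\exp\Big(\tau\sum_i\langle u_y,u_{o_i}\rangle-k\sigma\Big).$$
Let $j$ be the number of followers different from $y$, so that $j=k-1$ if $y$ is a follower and $j=k$ otherwise. The choice of $\tau$ gives
$$\log\frac{\tilde p(y)}{p_o(y)}=\Xi-j\sigma,$$
where $\Xi$ is $\tau/D$ times a sum of $jD$ independent uniform signs. We have $\mathbb E\,\Xi=0$ and $\mathbb Ee^{\Xi}\le e^{j\sigma}$, so $\mathbb E\phi(\Xi-j\sigma)\le j\sigma$. The tokens that are not followers have total mass at most $\lambda_0$. Hence the expected loss is at most $(k-1+\lambda_0)\sigma$.

Two followers coincide with probability at most $k^2/N$, and the loss is then at most $\log N+2k\tau$. This contributes $N^{-1+o(1)}=o(\sigma)$. Finally, $D=(1+o(1))d$, and some realization of the vectors $u_v$ does at least as well as the average. ∎
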